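# A Short Proof of the Existence of Augmented Lagrange Multipliers in Semi-infinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of a theorem of Burachik, Yang and Zhou on augmented Lagrange multipliers in semi-infinite programming. The theorem concerns a finitely supported KKT multiplier at a feasible point that uniquely solves the associated discretized problem and satisfies a second-order sufficient condition. Under boundedness assumptions on the data, this multiplier is an augmented Lagrange multiplier whenever the augmenting function has a valley at 0 and grows with an exponent $p\in(0,1]$. Our proof examines a single sequence, first directly and then after rescaling, and uses only compactness and Taylor's formula. It needs no semicontinuity of the augmenting function, and a quadratic lower bound near 0 can replace the growth condition. The other three theorems of these authors are also recovered, each in a few lines.

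**Keywords** Semi-infinite programming · Augmented Lagrange multiplier · Second-order sufficient condition · Valley at 0 · Sharp Lagrangian

**Mathematics Subject Classification** 90C26 · 90C34 · 90C46

## 1 Introduction

A semi-infinite program has finitely many variables and possibly infinitely many constraints. Such models arise in approximation, design and control; see Hettich and Kortanek [1]. Without convexity, their ordinary Lagrangian duals may leave a gap. The augmented Lagrangians of Hestenes [2] and Powell [3] offer a remedy, and an augmented Lagrange multiplier certifies that the gap is closed and the dual value is attained.

For finitely many constraints and a quadratic augmenting function, Rockafellar [4] derived global saddle points from second-order sufficiency, together with uniqueness and growth assumptions. Shapiro and Sun [5] treated cone constraints, and Rückmann and Shapiro [6] treated semi-infinite programs with convex augmenting functions. Zhou et al. [7] considered cone constraints and augmenting functions with a valley at 0, which need not be convex or smooth. Burachik et al. [8] studied this class for semi-infinite programs. Their main result, [8, Theorem 4.1], gives an augmented Lagrange multiplier under second-order sufficiency, uniqueness for a discretized problem, and boundedness and growth assumptions. Its proof establishes a local saddle point inequality, a lower estimate for the augmenting term and lower semicontinuity of the augmented Lagrangian, and then combines them in a global argument.

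The closest later work is that of Dolgopolik [9]; see also [10]. For augmenting functions with a valley at 0 and at least linear growth, [9, Proposition 6] reduces the existence of a multiplier to the exactness of a penalty function and a lower bound on the augmented Lagrangian. The localization principle of [9, Sect. 4] passes from local multipliers to global ones. Together with a local second-order theorem, such as that of Han and Mangasarian [11], these results provide the shortest earlier route that we know to a theorem of this kind. That route still requires a local theorem, a passage from local to global, and a comparison between the penalty function and the augmented Lagrangian.

In this paper we prove [8, Theorem 4.1] in full with none of these intermediate results. If the conclusion fails, there is a sequence of points and perturbations satisfying the elementary inequalities (6) and (7) below. These inequalities first show that the points converge to the solution. After rescaling, the same inequalities produce a critical direction of nonpositive curvature, which is a contradiction.

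Both ingredients are classical. The convergence argument is the usual one for penalty methods (see Fiacco and McCormick [12]) and also underlies the localization principle. The use of normalized directions comes from the standard proof of second-order sufficiency [12], and appears in [11] and [8, Lemma 4.3]. Our contribution is to run both on one sequence, keeping the perturbation as a variable. The infimum defining the augmented Lagrangian is then never formed, and none of its properties has to be proved.

The paper is arranged as follows. Section 2 fixes notation and rewrites the definition of a multiplier as a finite-dimensional inequality. Section 3 recovers the first-order theorems of [8] for the sharp Lagrangian. Section 4, which is independent of Sect. 3, contains the main proof and its consequences. Section 5 concludes.

## 2 Preliminaries

Let $\Omega$ be a nonempty set, $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\times\Omega\to\mathbb R$. We study the problem

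$$
\min f(x)\quad\text{subject to}\quad g(x,\omega)\le 0,\ \ \omega\in\Omega. \tag{SIP}
$$

Its feasible set is $X_0$, and its optimal value $\operatorname{val}(\mathrm{SIP})$ is assumed finite. For an arbitrary function $y\in\mathbb R^\Omega$, put

$$
\operatorname{val}(P_y):=\inf\{f(x): g(x,\omega)+y(\omega)\le0\ \text{ for all }\omega\in\Omega\}.
$$

Let $\mathbb R^{(\Omega)}$ be the space of finitely supported functions on $\Omega$. An *augmenting function* is a map $\sigma:\mathbb R^{(\Omega)}\to[0,+\infty)$ with $\sigma(0)=0$.

Throughout, we fix $\lambda^*\in\mathbb R^{(\Omega)}$ with support $\Gamma=\{\omega_1,\dots,\omega_m\}$ and write

$$
\lambda:=(\lambda^*(\omega_j))_{j=1}^m,\qquad y^\Gamma:=(y(\omega_j))_{j=1}^m,\qquad g_j:=g(\cdot,\omega_j),\qquad G:=(g_1,\dots,g_m).
$$

A vector $z\in\mathbb R^m$ is identified with the function on $\Omega$ that equals $z_j$ at $\omega_j$ and vanishes outside $\Gamma$. This gives a meaning to $\sigma(z)$. Vector inequalities are componentwise, and $\|\cdot\|$ is the $\ell_1$-norm.

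**Definition 2.1** ([8, Definition 2.2]) The function $\lambda^*$ is an *augmented Lagrange multiplier* of (SIP), with penalty parameter $r\ge0$, if

$$
\operatorname{val}(P_y)+r\sigma(y^\Gamma)\ \ge\ \operatorname{val}(\mathrm{SIP})+\langle\lambda,y^\Gamma\rangle\qquad\text{for all }y\in\mathbb R^\Omega. \tag{1}
$$

### 2.1 The Discretized Problem

The discretized problem associated with $\Gamma$ and its classical Lagrangian are

$$
\min f(x)\quad\text{subject to}\quad G(x)\le0, \tag{$P^\Gamma$}
$$

$$
L(x):=f(x)+\langle\lambda,G(x)\rangle .
$$

The following lemma only unfolds Definition 2.1; compare [9, Proposition 4].

**Lemma 2.1** *Inequality (1) holds if and only if*

$$
f(x)-\langle\lambda,z\rangle+r\sigma(z)\ \ge\ \operatorname{val}(\mathrm{SIP})\qquad\text{whenever } G(x)+z\le0. \tag{2}
$$

*Proof* Assume (2). If $x$ is admissible in the definition of $\operatorname{val}(P_y)$, then (2) applies to $(x,y^\Gamma)$. Taking the infimum over such $x$ gives (1).

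Conversely, let $G(x)+z\le0$. Define $y$ by $y^\Gamma=z$ and $y(\omega)=-g(x,\omega)$ for $\omega\notin\Gamma$. Then $f(x)\ge\operatorname{val}(P_y)$, so (1) gives (2). □

**Remark 2.1** Taking $z=0$ in (2) shows that $\operatorname{val}(P^\Gamma)=\operatorname{val}(\mathrm{SIP})$ whenever $\lambda^*$ is an augmented Lagrange multiplier. Thus the equivalence asked about in [8, Sect. 5] holds in the sense of optimal values. For discretization with convex augmenting functions, see [6].

## 3 First-order Conditions for the Sharp Lagrangian

In this section $\sigma(z)=\|z\|$. The arguments are standard in exact penalization (see, e.g., Zangwill [13]), and are included so that all four theorems of [8] are covered. The first statement contains [8, Theorem 3.1].

**Theorem 3.1** *Let $\lambda^*$ be an augmented Lagrange multiplier, let $x^*$ be a global solution of (SIP), and let $f$ and $G$ be differentiable at $x^*$. If $\nabla g_j(x^*)^\top d\le0$ for every $j$ with $g_j(x^*)=0$, then $\nabla f(x^*)^\top d\ge0$.*

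*Proof* For $t\downarrow0$, put $x=x^*+td$ and $z_j=-\max\{g_j(x),0\}$. Then $G(x)+z\le0$ and $z=o(t)$. By (2),

$$
f(x^*+td)-f(x^*)\ge-(\|\lambda\|_\infty+r)\|z\|=o(t).
$$

Divide by $t$ and pass to the limit. □

**Theorem 3.2** *Let $f,g_1,\dots,g_m$ be convex, and let $v:=\operatorname{val}(\mathrm{SIP})=\operatorname{val}(P^\Gamma)$. Suppose that $g_j(\hat x)\le-\varepsilon$ for all $j$, for some $\hat x\in\mathbb R^n$ and $\varepsilon>0$. Then $\lambda^*$ and $\lambda$ are augmented Lagrange multipliers of (SIP) and $(P^\Gamma)$, respectively, with penalty parameter*

$$
r=\|\lambda\|_\infty+\frac{f(\hat x)-v}{\varepsilon}.
$$

*Proof* Let $G(x)+z\le0$ and $s:=\|z\|$. Since $g_j(x)\le s$ for all $j$, convexity shows that $(\varepsilon x+s\hat x)/(\varepsilon+s)$ is feasible for $(P^\Gamma)$. Hence $(\varepsilon+s)v\le\varepsilon f(x)+sf(\hat x)$. Together with $\langle\lambda,z\rangle\le\|\lambda\|_\infty s$, this gives (2). Apply Lemma 2.1 with the index sets $\Omega$ and $\Gamma$. □

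**Remark 3.1** Theorem 3.2 contains [8, Theorem 3.2]. There, the convex function $f$ has a nonempty compact sublevel set, so all its sublevel sets are compact and $(P^\Gamma)$ has a solution $x_0$. The constraint qualification assumed there provides $e$ with $\nabla g_j(x_0)^\top e<0$ for the active $j$. One can then take $\hat x=x_0+te$ with $t>0$ small.

## 4 Second-order Conditions for Augmenting Functions with a Valley at 0

We use the following two properties of $\sigma$.

**Definition 4.1**

(a) The function $\sigma$ has a *valley at 0* if $\inf\{\sigma(z):z\in\mathbb R^m,\ \|z\|\ge\delta\}>0$ for every $\delta>0$.

(b) The function $\sigma$ has a *quadratic minorant at 0* if there is $\kappa>0$ such that $\sigma(z)\ge\kappa\|z\|^2$ for all $z\in\mathbb R^m$ near $0$.

The KKT conditions at a point $x^*\in X_0$ read

$$
\nabla L(x^*)=0,\qquad \lambda\ge0,\qquad G(x^*)=0. \tag{3}
$$

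The last equality is complementary slackness, since no $\lambda_j$ is zero. The set of nonzero critical directions is

$$
V(x^*):=\{d\ne0:\ \nabla f(x^*)^\top d\le0,\ \ \nabla g_j(x^*)^\top d\le0,\ j=1,\dots,m\},
$$

and the second-order sufficient condition is

$$
d^\top\nabla^2L(x^*)\,d>0\qquad\text{for all }d\in V(x^*). \tag{4}
$$

**Theorem 4.1** *Let $f,g_1,\dots,g_m$ be twice continuously differentiable, and let $\sigma$ have a valley and a quadratic minorant at 0. Let $x^*\in X_0$ be the unique global solution of $(P^\Gamma)$, and let (3) and (4) hold. Suppose also that*

(i) *$L$ is bounded below on $\mathbb R^n$;*

(ii) *the set $\Theta:=\{x: g_j(x)\le\mu_0,\ j=1,\dots,m\}$ is bounded for some $\mu_0>0$.*

*Then $\lambda^*$ is an augmented Lagrange multiplier of (SIP).*

*Proof* Since $x^*\in X_0$ solves the relaxation $(P^\Gamma)$, we have $\operatorname{val}(\mathrm{SIP})=f(x^*)=L(x^*)$. If the conclusion is false, then (2) fails for every $r=k\in\mathbb N$. So there are $x_k$ and $z_k$ with

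$$
G(x_k)+z_k\le0,\qquad f(x_k)-\langle\lambda,z_k\rangle+k\sigma(z_k)<f(x^*). \tag{5}
$$

Using $\sigma\ge0$ and $\lambda\ge0$, respectively, we obtain

$$
G(x_k)\le-z_k,\qquad f(x_k)-f(x^*)\le\langle\lambda,z_k\rangle, \tag{6}
$$

$$
L(x_k)-L(x^*)+k\sigma(z_k)<0. \tag{7}
$$

By (i) and (7), $\sigma(z_k)\to0$, so the valley property gives $z_k\to0$. By (6), $x_k$ eventually lies in the bounded set $\Theta$, and each cluster point $\bar x$ satisfies $G(\bar x)\le0$ and $f(\bar x)\le f(x^*)$. Uniqueness now gives $x_k\to x^*$.

By (7), $t_k:=\|x_k-x^*\|>0$. Along a subsequence, $(x_k-x^*)/t_k\to d\ne0$. Since $\nabla L(x^*)=0$, Taylor's formula gives

$$
\frac{L(x_k)-L(x^*)}{t_k^2}\ \longrightarrow\ \frac12\,d^\top\nabla^2L(x^*)\,d .
$$

Dividing (7) by $t_k^2$, we find that $d^\top\nabla^2L(x^*)d\le0$ and that $k\sigma(z_k)/t_k^2$ is bounded. The quadratic minorant then yields $z_k/t_k\to0$. Dividing (6) by $t_k$ and using $G(x^*)=0$, we conclude that $d\in V(x^*)$. This contradicts (4). □

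**Remark 4.1** Theorem 4.1 contains [8, Theorem 4.1], whose hypotheses differ from ours in three respects.

- There, $f$ and each $g_j$ are bounded below. As $\lambda\ge0$, this implies (i).
- There, $\sigma(z)/\|z\|^p\to\rho_0>0$ as $z\to0$, for some $p\in(0,1]$. This implies $\sigma(z)\ge\frac{\rho_0}{2}\|z\|^2$ near $0$.
- There, $\sigma$ is also lower semicontinuous and continuous at $0$, and the constraints outside $\Gamma$ are smooth. We do not use these assumptions.

The exponent 2 in Definition 4.1(b) cannot be increased. Dolgopolik [9, Example 2] observed this for equality constraints. Here is an example in the present setting.

**Example 4.1** Let $n=1$, let $\Omega$ be a singleton, and take

$$
f(x)=-x-x^2+x^4,\qquad g_1(x)=x+x^4,\qquad \lambda=1,\qquad \sigma(z)=|z|^p,\quad p>2.
$$

The feasible set is $[-1,0]$, the unique solution is $x^*=0$, and $L(x)=-x^2+2x^4$. The set $V(x^*)$ is empty, and every hypothesis of Theorem 4.1 holds except the quadratic minorant. With $z=-g_1(x)$, the left side of (2) equals $-x^2+2x^4+r|x+x^4|^p$. For every $r$, this is negative for small $x\ne0$. Hence $\lambda$ is not an augmented Lagrange multiplier.

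In [8, Theorem 4.2], uniqueness is replaced by a generalized representation condition due to Yang [14]. That condition implies uniqueness, so no second argument is needed.

**Theorem 4.2** *Assume the hypotheses of Theorem 4.1, except that $x^*\in X_0$ is not assumed to solve $(P^\Gamma)$. Let $W\subset\mathbb R^n$ be such that $w^\top\nabla^2L(x^*)w>0$ for all $w\in W$. Suppose that for every $x\ne x^*$ with $G(x)\le0$ there is $\eta\in W$ such that*

$$
h(x)=h(x^*)+\nabla h(x^*)^\top(x-x^*)+\tfrac12\,\eta^\top\nabla^2h(x^*)\,\eta\qquad\text{for all }h\in\{f,g_1,\dots,g_m\}. \tag{8}
$$

*Then $\lambda^*$ is an augmented Lagrange multiplier of (SIP).*

*Proof* By linearity, (8) also holds for $h=L$. Hence (3) gives

$$
f(x)\ge L(x)=f(x^*)+\tfrac12\,\eta^\top\nabla^2L(x^*)\,\eta>f(x^*)
$$

for every $x\neq x^*$ with $G(x)\le0$. Thus $x^*$ is the unique solution of $(P^\Gamma)$, and Theorem 4.1 applies. □

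**Remark 4.2** In [8, Theorem 4.2], condition (4) follows from the assumption $V(x^*)\subset W$. The continuity of $\eta$ as a function of $x$, also assumed there, is not needed. We exclude $x=x^*$ from (8) because at that point (8) would force $\eta^\top\nabla^2L(x^*)\eta=0$, which is impossible for $\eta\in W$.

## 5 Conclusions

We proved the main theorem of Burachik, Yang and Zhou directly from the definition of an augmented Lagrange multiplier, using one sequence and no auxiliary local or semicontinuity result. The proof applies to every augmenting function with a valley and a quadratic minorant at 0, and the exponent 2 is the largest possible. As in [8], the uniqueness, boundedness and second-order assumptions are imposed on the discretized problem determined by the support of the multiplier. We have not addressed second-order conditions that take account of the curvature of the full semi-infinite constraint system, an issue raised in [10, Remark 19].

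## References

1. Hettich, R., Kortanek, K.O.: Semi-infinite programming: theory, methods and applications. SIAM Rev. **35**, 380–429 (1993)
2. Hestenes, M.R.: Multiplier and gradient methods. J. Optim. Theory Appl. **4**, 303–320 (1969)
3. Powell, M.J.D.: A method for nonlinear constraints in minimization problems. In: Fletcher, R. (ed.) Optimization, pp. 283–298. Academic Press, New York (1969)
4. Rockafellar, R.T.: Augmented Lagrange multiplier functions and duality in nonconvex programming. SIAM J. Control **12**, 268–285 (1974)
5. Shapiro, A., Sun, J.: Some properties of the augmented Lagrangian in cone constrained optimization. Math. Oper. Res. **29**, 479–491 (2004)
6. Rückmann, J.J., Shapiro, A.: Augmented Lagrangians in semi-infinite programming. Math. Program. **116**, 499–512 (2009)
7. Zhou, Y.Y., Zhou, J.C., Yang, X.Q.: Existence of augmented Lagrange multipliers for cone constrained optimization problems. J. Glob. Optim. **58**, 243–260 (2014)
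8. Burachik, R.S., Yang, X.Q., Zhou, Y.Y.: Existence of augmented Lagrange multipliers for semi-infinite programming problems. J. Optim. Theory Appl. **173**, 471–503 (2017)
9. Dolgopolik, M.V.: Existence of augmented Lagrange multipliers: reduction to exact penalty functions and localization principle. Math. Program. **166**, 297–326 (2017). Numbering follows arXiv:1802.03046
10. Dolgopolik, M.V.: Augmented Lagrangian functions for cone constrained optimization: the existence of global saddle points and exact penalty property. J. Glob. Optim. **71**, 237–296 (2018). Numbering follows arXiv:1707.05747
11. Han, S.P., Mangasarian, O.L.: Exact penalty functions in nonlinear programming. Math. Program. **17**, 251–269 (1979)
12. Fiacco, A.V., McCormick, G.P.: Nonlinear Programming: Sequential Unconstrained Minimization Techniques. Wiley, New York (1968)
13. Zangwill, W.I.: Non-linear programming via penalty functions. Manag. Sci. **13**, 344–358 (1967)
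14. Yang, X.Q.: Second-order global optimality conditions for convex composite optimization. Math. Program. **81**, 327–347 (1998)
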